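\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Logarithmic and exact large deviations for INAR$(\infty)$ processes with short or long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partial sums $S_n$ of a nondegenerate INAR$(\infty)$ process with empty history in which an individual is childless with positive probability. We prove a local and a full large deviation principle for $S_n/n$, with no moment or subcriticality assumption. In the supercritical case the full principle holds on $[0,\infty]$. On the open interval where the rate function is strictly convex, we find the exact asymptotics of $\PP(S_n=m)$ with no further condition on the memory. On this interval, away from the mean, we give a necessary and sufficient condition for the Bahadur--Rao formula and find the leading correction when it fails. For power-law kernels of order $k^{-1-\beta}$, $0<\beta<1$, we find all the divergent terms of the correction. Under subcriticality and exponential moments, we also give a necessary and sufficient memory condition for moderate deviations.
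\end{abstract}

\section{Introduction}

Integer-valued autoregressive (INAR) models describe counts in which each event can trigger later events. Models of order $p$ were introduced in \cite{AA90,DL91}. The model of infinite order is a discrete-time counterpart of the linear Hawkes process; see \cite{Kir16}. Started with empty history, it is defined by
\begin{equation}\label{model}
X_n=\varepsilon_n+\sum_{k=1}^{n-1}\sum_{l=1}^{X_{n-k}}\xi_l^{(n,k)},\qquad n\ge1.
\end{equation}
Here all the $\varepsilon_n$ and $\xi_l^{(n,k)}$ are independent with values in $\{0,1,2,\ldots\}$, and are distributed as $\varepsilon$ and $\xi_k$ respectively. Taking $\xi_1,\xi_2,\ldots$ independent, we write
\[
S_n=\sum_{k=1}^nX_k,\qquad \xi=\sum_{k\ge1}\xi_k,\qquad \rho=\E[\xi]\in[0,\infty].
\]

Large deviations of such counts have mostly been studied for $\rho<1$. Bordenave and Torrisi \cite{BT07} and Karabash and Zhu \cite{KZ15} treat linear Hawkes processes. Yu, Wang and Chen \cite{YWC18} treat the INAR(1) process, and Wang \cite{Wan23} treats discrete-time marked Hawkes processes. Our starting point is Theorem~2.1 of Yao \cite{Yao25}, which states a large deviation principle for $S_n/n$ when $\rho<1$ and $\varepsilon,\xi$ have finite variances. For other regimes, see \cite{GH24} on heavy-tailed processes of order one and \cite{GWZ26} on critical space-time Hawkes processes under hydrodynamic scaling.

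A large deviation principle determines probabilities only up to a factor $e^{o(n)}$. Asymptotics of the Bahadur--Rao form $Cn^{-1/2}e^{-nI(x)}$ \cite{BR60} were obtained by Gao and Zhu \cite{GZ21} for Hawkes processes, by Kirchner and Torrisi \cite{KT23} for cumulative INAR series, and by Wang and He \cite{WH23} for discrete marked Hawkes processes. These papers use mod-$\phi$ convergence \cite{FMN16}, which requires $\log\E[e^{\theta S_n}]$ to be linear in $n$ up to a convergent term. In \cite{GZ21,WH23} the kernel is subcritical with a finite first moment, and higher moments yield expansions in powers of $1/n$. Long-memory kernels such as $\E[\xi_k]=ck^{-3/2}$, which \cite{Yao25} allows, are outside this theory.

We strengthen both the hypotheses and the conclusion of \cite[Theorem~2.1]{Yao25}. Apart from excluding the i.i.d.\ case, we assume only $\PP(\xi=0)>0$, which is automatic for $\rho<1$.
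\begin{itemize}
\item Theorem~\ref{thm:LDP} gives a local and a full large deviation principle for every $\rho\in(0,\infty]$, without moment assumptions. For $\rho>1$ the state space is $[0,\infty]$. The condition $\PP(\xi=0)>0$ cannot be dropped.
\item Theorems~\ref{thm:exact} and~\ref{thm:memory} give exact asymptotics on the interval where the rate function is strictly convex. Away from the mean, they characterize when the Bahadur--Rao form holds and identify the leading correction otherwise. For Hawkes processes the criterion is $\sum_kk\E[\xi_k]<\infty$.
\item Theorem~\ref{thm:power} expands the correction up to $o(1)$, at the same points, for power-law kernels. It contains the powers $n^{1-i\beta}$, $1\le i<1/\beta$. A logarithm can also appear when $1/\beta$ is an integer.
\end{itemize}
To our knowledge, the necessity of the memory condition and the long-memory asymptotics are new even for the discrete-time Hawkes process. On the affine part of the rate function we obtain only logarithmic asymptotics, and we do not pursue expansions in powers of $1/n$.

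We use several known tools: the cluster representation \cite{HO74,Kir16}, the generating function recursion of \cite{YWC18,Wan23,Yao25}, the truncation from the proof of Cram\'er's theorem in \cite{DZ98}, and tilting combined with a local limit theorem \cite{BR60,CS93}. The main additional ingredients are the identity \eqref{identity}, a fractional difference equation solved up to summable errors, and a construction of supercritical families of prescribed size.

Section~\ref{sec:main} states the results, including a criterion for moderate deviations. Section~\ref{sec:proofs} contains the proofs and ends with four technical lemmas.

\section{Main Results}\label{sec:main}

We first fix the terminology and the standing assumption.

\medskip
\textbf{Large deviation principles.} Random variables $V_n$ satisfy a large deviation principle (LDP) with speed $a_n$ and lower semicontinuous rate function $I\ge0$ if
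\[
\liminf_{n\to\infty}\frac{\log\PP(V_n\in O)}{a_n}\ge-\inf_OI,\qquad
\limsup_{n\to\infty}\frac{\log\PP(V_n\in A)}{a_n}\le-\inf_AI
\]
for all open $O$ and all closed $A$; see \cite{DZ98}. The level sets of $I$ need not be compact.

\begin{assumption}\label{ass}
{\rm(a)} $\PP(\xi=0)>0$. \quad {\rm(b)} $\PP(\xi>0)>0$ and $\PP(\varepsilon>0)>0$.
\end{assumption}

If (b) fails, the $X_n$ are i.i.d. Part (a) implies $\sum_k\PP(\xi_k>0)<\infty$, so $\xi<\infty$ almost surely.

\medskip
\textbf{Notation.} A \emph{value} of a random variable means a finite value taken with positive probability. Let $x_0$ be the smallest value of $\varepsilon$, and let $d$ be the greatest common divisor of all values of $\xi$ and of $\varepsilon-x_0$. We will see that $S_n\in\mathcal L_n:=nx_0+d\Z$. Put
\[
H(u)=\log\E[e^{u\varepsilon}],\quad L_k(u)=\log\E[e^{u\xi_k}],\quad L=\sum_{k\ge1}L_k,\quad F(u)=u-L(u).
\]
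Let $q\in(0,1]$ be the smallest nonnegative root of $\E[s^\xi]=s$. Thus $q=1$ if and only if $\rho\le1$. Define
\begin{equation}\label{rate}
I(x)=\sup_{u\in\mathcal D}\{xF(u)-H(u)\},\qquad
\mathcal D=\begin{cases}\{u:L(u)+H(u)<\infty\},&\rho<1,\\(-\infty,\log q],&\rho\ge1.\end{cases}
\end{equation}

The function $F$ is strictly concave where it is finite. Let $u_*=\sup\{u\in\operatorname{int}\mathcal D:F'(u)>0\}$. Then $u_*\ge0$ if $\rho<1$, and $u_*=\log q$ if $\rho\ge1$. The function
\[
\chi(u)=H'(u)/F'(u)
\]
is an increasing bijection from $(-\infty,u_*)$ onto an interval $(x_0,x_*)$, where $x_*\le\infty$. For $x$ in this interval we set
\begin{equation}\label{ux}
u=u(x)=\chi^{-1}(x),\qquad \sigma^2(x)=\frac{H''(u)+xL''(u)}{F'(u)^2}.
\end{equation}
By concavity, $I(x)=xF(u)-H(u)$, and hence $I''(x)=1/\sigma^2(x)$. To the right of $x_*$ the function $I$ is affine.

\subsection{Large deviations for INAR$(\infty)$ processes}

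\begin{theorem}\label{thm:LDP}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If $m_n\in\mathcal L_n$ and $m_n/n\to x\in(x_0,\infty)$, then
\[
\lim_{n\to\infty}\frac1n\log\PP(S_n=m_n)=-I(x).
\]
\item[(b)] If $\rho\le1$, then $S_n/n$ satisfies the LDP on $\R$ with speed $n$ and rate function $I$.
\item[(c)] If $1<\rho\le\infty$, then $x_*<\infty$ and $I=-H(\log q)>0$ on $[x_*,\infty)$. With $I(\infty):=0$, the sequence $S_n/n$ satisfies the LDP on $[0,\infty]$ with speed $n$ and rate function $I$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\rho<1$, formula \eqref{legendre} below identifies $I$ with the rate function of \cite[Theorem~2.1]{Yao25}. The proof given there applies the G\"artner--Ellis theorem, and needs the limiting cumulant function to be steep and finite near the origin. Finite variances do not ensure this, for example when $\varepsilon$ has a polynomial tail. Theorem~\ref{thm:LDP} covers these cases too.
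\end{remark}

\begin{remark}
Assumption~\ref{ass}(a) cannot be omitted. Let $\xi_1\equiv3$, let $\xi_k\equiv0$ for $k\ge2$, and let $\varepsilon$ be uniform on $\{0,1\}$. Then $S_n=\sum_{j\le n}\varepsilon_{n+1-j}(3^j-1)/2$. For $n=3^i$, $i\ge1$, we have $\PP(3/4<S_n/n<4/3)=0$, so a rate function would be infinite at $1$. For $n=(3^i-1)/2$ we have $\PP(S_n=n)\ge2^{-n}$, so it would be at most $\log2$ there. Hence no LDP with speed $n$ holds.
\end{remark}

The discrete-time linear Hawkes process is the case where $\varepsilon$ is Poisson with mean $\alpha_0>0$ and $\xi_k$ is Poisson with mean $\alpha_k$.

\begin{corollary}\label{cor:HawkesLDP}
For the Hawkes process with $0<\rho=\sum_{k\ge1}\alpha_k<\infty$, Theorem~\ref{thm:LDP} holds with $x_0=0$, $d=1$ and
\[
I(x)=x\log\frac{x}{\alpha_0+\rho x}-x+\rho x+\alpha_0,\qquad 0\le x<x_*.
\]
If $\rho\le1$, then $x_*=\infty$. If $\rho>1$, then $x_*=\alpha_0q/(1-\rho q)$ and $I=\alpha_0(1-q)$ on $[x_*,\infty)$.
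\end{corollary}

\subsection{Exact large deviations for INAR$(\infty)$ processes}

As in \cite{Yao25}, the cumulant function of $S_n$ is given by
\begin{equation}\label{recursion}
\Lambda_n(\theta):=\log\E[e^{\theta S_n}]=\sum_{j=1}^nH(f_j(\theta)),\qquad
f_j(\theta)=\theta+\sum_{k=1}^{j-1}L_k(f_{j-k}(\theta)).
\end{equation}
We define the \emph{memory correction}
\begin{equation}\label{Dn}
D_n(x)=\sup_{\theta\in\R}\{n\theta x-\Lambda_n(\theta)\}-nI(x).
\end{equation}
The next theorem reduces exact asymptotics to the study of $D_n$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold and let $K\subset(x_0,x_*)$ be compact. Uniformly over $m\in\mathcal L_n$ with $x=m/n\in K$,
\begin{equation}\label{exact}
\PP(S_n=m)=\frac{d+o(1)}{\sigma(x)\sqrt{2\pi n}}\exp\{-nI(x)-D_n(x)\}.
\end{equation}
If $u(\cdot)>0$ on $K$, then, with the same uniformity,
\begin{equation}\label{tail}
\PP(S_n\ge m)\sim\frac{\PP(S_n=m)}{1-e^{-d|F(u(x))|}}.
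\end{equation}
If $u(\cdot)<0$ on $K$, then \eqref{tail} holds for $\PP(S_n\le m)$. Finally, $D_n(x_n)-D_n(x)\to0$ if $x\in(x_0,x_*)$ is fixed and $x_n=x+O(1/n)$.
\end{theorem}

The size of $D_n$ is governed by
\begin{equation}\label{Rn}
R_n(u)=\sum_{k\ge1}\min(k,n)L_k(u),
\end{equation}
a series whose nonzero terms all have the sign of $u$.

\begin{theorem}\label{thm:memory}
Let Assumption~\ref{ass} hold. Fix $x\in(x_0,x_*)$ with $u=u(x)\ne0$, and put $\theta=F(u)$.
\begin{itemize}
\item[(a)] If $\sum_kk|L_k(u)|<\infty$, then $D_n(x)\to\sum_{j\ge1}[H(u)-H(f_j(\theta))]$, which is finite.
\item[(b)] If $\sum_kk|L_k(u)|=\infty$, then $D_n(x)\sim xR_n(u)$.
\item[(c)] Suppose that $\sum_j(\sum_{k\ge j}L_k(\bar u))^2<\infty$ for some $\bar u\in(u,u_*)$ with the same sign as $u$. Then
\[
D_n(x)=xR_n(u)+\sum_{j\ge1}\big[xF(f_j(\theta))-H(f_j(\theta))-I(x)\big]+o(1),
\]
and the series converges absolutely.
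\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:BR}
In the setting of Theorem~\ref{thm:memory}, let $m_n\in\mathcal L_n$ with $m_n=nx+O(1)$. Then
\[
\sqrt n\,e^{nI(m_n/n)}\PP(S_n=m_n)
\]
has a limit in $(0,\infty)$ if and only if $\sum_kk|L_k(u)|<\infty$. In particular it has such a limit for INAR$(p)$ processes. If the series diverges, the sequence tends to $0$ when $u>0$ and to $\infty$ when $u<0$.
\end{corollary}

\begin{remark}
The excluded case $u=0$ corresponds to the mean $x=\E[\varepsilon]/(1-\rho)$. For $u<0$ no moments are involved, and the criterion is equivalent to $\sum_kk\PP(\xi_k>0)<\infty$. For $\rho=1$ we always have $x_*=\infty$, so every $x>x_0$ is covered. In case (b) the proof shows that $|\Lambda_n(\theta)-nH(u)|\to\infty$, so mod-$\phi$ convergence with parameter $n$ fails.
\end{remark}

\subsection{Power-law memory}

\begin{assumption}\label{ass:power}
There are $\beta\in(0,1)$ and a smooth function $\lambda$ on $(-\infty,\max(u_*,0))$ such that the functions $e_k=L_k-k^{-1-\beta}\lambda$ satisfy $\sum_kk\sup_W(|e_k|+|e_k'|)<\infty$ for each compact subset $W$ of this interval.
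\end{assumption}

Under Assumption~\ref{ass}, this holds with $\lambda(u)=c(e^u-1)$ if the $\xi_k$ are Poisson or Bernoulli with means $\alpha_k$ and $\sum_kk|\alpha_k-ck^{-1-\beta}|<\infty$. Indeed, $L_k(u)-\alpha_k(e^u-1)$ and its derivative are locally uniformly $O(\alpha_k^2)$, and $\sum_kk\alpha_k^2<\infty$.

\begin{theorem}\label{thm:power}
Let Assumptions~\ref{ass} and~\ref{ass:power} hold, and fix $x\in(x_0,x_*)$ with $u=u(x)\ne0$. There are real numbers $I_i(x)$, $\kappa(x)$ and $C(x)$ such that
\begin{equation}\label{power}
D_n(x)=\sum_{1\le i<1/\beta}I_i(x)\,n^{1-i\beta}-\kappa(x)\log n+C(x)+o(1).
\end{equation}
The numbers $I_i(x)$ and $\kappa(x)$ are obtained from $\beta,H,L,\lambda$ by the finite procedure in Section~\ref{sec:powerproof}. In particular,
\[
I_1(x)=\frac{x\lambda(u)}{\beta(1-\beta)}.
\]
We have $\kappa(x)=0$ unless $1/\beta$ is an integer, and $\kappa(x)=2\lambda(u)^2\sigma^2(x)$ if $\beta=1/2$.
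\end{theorem}

\begin{corollary}\label{cor:Hawkes}
Consider the Hawkes process of Corollary~\ref{cor:HawkesLDP}. Fix $x\in(0,x_*)$ such that
\[
a(x):=\frac{x((1-\rho)x-\alpha_0)}{\alpha_0+\rho x}\ne0.
\]
Then $D_n(x)$ converges if $\sum_kk\alpha_k<\infty$, and $D_n(x)\sim a(x)\sum_{k\ge1}\min(k,n)\alpha_k$ otherwise. For integers $m_n=nx+O(1)$, there is a constant $C>0$, depending on $x$ and the model, such that
\[
\PP(S_n=m_n)\sim
\begin{cases}
C\,n^{-1/2-ca(x)}\,e^{-nI(m_n/n)},&\text{if }\alpha_k=ck^{-2},\\[2pt]
C\,n^{-1/2+\kappa(x)}\,e^{-nI(m_n/n)-4ca(x)\sqrt n},&\text{if }\alpha_k=ck^{-3/2},
\end{cases}
\]
where $\kappa(x)=2c^2x((1-\rho)x-\alpha_0)^2/\alpha_0^2$.
\end{corollary}

\begin{remark}
In both examples the power of $n$ depends on $x$. The second also shows that square summability cannot be omitted from Theorem~\ref{thm:memory}(c): there $xR_n(u)=4ca(x)\sqrt n+O(1)$, while $\kappa(x)>0$.
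\end{remark}

\subsection{Moderate deviations for INAR$(\infty)$ processes}

\begin{theorem}\label{thm:MDP}
Let Assumption~\ref{ass} hold, with $\rho<1$ and $\E[e^{s\varepsilon}]+\E[e^{s\xi}]<\infty$ for some $s>0$. Put
\[
\mu=\frac{\E[\varepsilon]}{1-\rho},\qquad b_n=\sum_{k\ge1}\min(k,n)\E[\xi_k].
\]
If $c_n/\sqrt n\to\infty$ and $c_n/n\to0$, then $(S_n-\E[S_n])/c_n$ satisfies the LDP with speed $c_n^2/n$ and rate function $y^2/(2\sigma^2(\mu))$. The sequence $(S_n-n\mu)/c_n$ satisfies the same LDP if and only if $b_n=o(c_n)$.
\end{theorem}

\begin{remark}
The condition $\E[\xi_k]=O(k^{-3/2})$ of \cite{Yao25} implies $b_n=O(\sqrt n)$. Exponential moments are not listed among the hypotheses there, but the proof uses them.
\end{remark}

\section{Proof of Main Results}\label{sec:proofs}

Assumption~\ref{ass} is in force throughout. The letters $c,C$ denote positive constants that may change from line to line.

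\subsection{Proof of large deviations}

We read \eqref{model} as a population. At time $n$ there are $\varepsilon_n$ immigrants, and each individual independently has $\xi_k$ children at age $k$. For an individual born at time $0$, let $T_j$ count the members of its family born before time $j$, itself included. Then $T_j<\infty$ and $T_j\uparrow T$, the total progeny of a Galton--Watson tree with offspring $\xi$. Conditioning on the children of the ancestor gives $\log\E[e^{\theta T_j}]=f_j(\theta)$.

Let $Y_j$ be a sum of $\varepsilon$ independent copies of $T_j$, and define $Y\in[0,\infty]$ in the same way from $T$. The immigrants of time $n+1-j$ contribute a copy of $Y_j$ to $S_n$. Hence
\begin{equation}\label{sum}
S_n\overset{\rm law}{=}Y_1+\cdots+Y_n,\qquad Y_1,Y_2,\ldots\text{ independent},
\end{equation}
which proves \eqref{recursion}. Also $\PP(Y_j=y)\to\PP(Y=y)$ for each finite $y$, and $\PP(Y_j=x_0)>0$.

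Every value of $\xi_k$ is a value of $\xi$, so $Y_j\in x_0+d\Z$. The values of $Y$ include those of $\varepsilon$. They also include $r+is$ for all $i\ge1$, whenever $r,s\ge1$ are values of $\varepsilon,\xi$ respectively. Thus they are unbounded, and their differences have greatest common divisor $d$.

The sequence $f_j(\theta)$ is monotone, with a limit $f(\theta)\in(-\infty,\infty]$. Therefore
\[
\Lambda_n(\theta)/n\to\Lambda(\theta):=H(f(\theta)),
\]
where $\Lambda(0)=0$ and $\Lambda(\theta)=\log\E[e^{\theta Y}]$ for $\theta\ne0$. We claim that
\begin{equation}\label{legendre}
f(F(u))=u\quad(u<u_*),\qquad I(x)=\sup_{\theta\in\R}\{\theta x-\Lambda(\theta)\}.
\end{equation}

Monotone convergence in \eqref{recursion} gives $F(f(\theta))=\theta$ whenever $f(\theta)$ is finite. On the negative half-line, $F$ is negative exactly on $(-\infty,\log q)$, and it maps this interval increasingly onto $(-\infty,0)$. So $f$ is its inverse there. If $\rho\ge1$, then $\E[Y]=\infty$ and $\Lambda=\infty$ on $(0,\infty)$. Since $\Lambda(0-)=H(\log q)\le\Lambda(0)$, the claim follows in this case.

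Now let $\rho<1$. The substitution $u=f(\theta)$ shows that the supremum in \eqref{legendre} is at most $I(x)$. If $u\in\mathcal D$ and $u\ge0$, induction gives $f_j(F(u))\le F(u)+L(u)=u$. Hence $f(F(u))\le u$ on all of $\mathcal D$, which gives the reverse inequality. Finally, $F$ is injective on $(-\infty,u_*)$, so $f(F(u))=u$ there. This proves \eqref{legendre}.

It follows that $\Lambda=H\circ F^{-1}$ on the open interval $\Theta=F((-\infty,u_*))$, and
\begin{equation}\label{derivatives}
\Lambda'(F(u(x)))=x,\qquad \Lambda''(F(u(x)))=\sigma^2(x)>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:LDP}]
\emph{Step 1: upper bounds.} The inequality $\PP(S_n=m)\le e^{\Lambda_n(\theta)-\theta m}$ and \eqref{legendre} give the upper bound in (a). Let $\mu=\E[Y]\le\infty$. By Jensen's inequality, the supremum in \eqref{legendre} can be restricted to $\theta\le0$ if $x\le\mu$, and to $\theta\ge0$ if $x\ge\mu$. Markov's inequality then gives, for real $x$,
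\begin{equation}\label{halflines}
\begin{aligned}
\limsup_n n^{-1}\log\PP(S_n\le nx)&\le-I(x)&&\text{if }x\le\mu,\\
\limsup_n n^{-1}\log\PP(S_n\ge nx)&\le-I(x)&&\text{if }x\ge\mu.
\end{aligned}
\end{equation}

\emph{Step 2: a lower bound from finite families.} Let $I^K$ and $I^\infty$ be the Legendre transforms of
\[
\Lambda^K(\theta)=\log\E[e^{\theta Y};Y\le K],\qquad\Lambda^\infty(\theta)=\log\E[e^{\theta Y};Y<\infty].
\]
Let $J_n\subset\{1,\ldots,n\}$ have at least $n-1$ elements, and let $m_n\in|J_n|x_0+d\Z$ with $m_n/n\to x\in(x_0,\infty)$. We show that
\begin{equation}\label{finite}
\liminf_n\frac1n\log\PP\Big(\sum_{j\in J_n}Y_j=m_n\Big)\ge-I^\infty(x).
\end{equation}
Take $K$ so large that $Y$ has a value in $(x,K]$ and the differences of its values in $[0,K]$ have greatest common divisor $d$. Then $(\Lambda^K)'(\theta^K)=x$ has a unique solution. Put
\[
\Lambda_n^K(\theta)=\sum_{j\in J_n}\log\E[e^{\theta Y_j};Y_j\le K].
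\]
We have $\Lambda_n^K/n\to\Lambda^K$. By convexity, these functions and their derivatives converge locally uniformly. So for large $n$ there are $\theta_n\to\theta^K$ with $(\Lambda_n^K)'(\theta_n)=m_n$. Lemma~\ref{lem:LLT}, applied to the laws proportional to $e^{\theta_ny}\PP(Y_j=y)\mathbf 1_{y\le K}$, gives
\[
\PP\Big(\sum_{j\in J_n}Y_j=m_n\Big)\ge cn^{-1/2}e^{\Lambda_n^K(\theta_n)-\theta_nm_n}=e^{-nI^K(x)+o(n)}.
\]
For large $K$, the sets $\{\theta:\theta x-\Lambda^K(\theta)\ge\inf_{K'}I^{K'}(x)\}$ are nonempty, compact and decreasing. Monotone convergence at a common point gives $I^\infty(x)\ge\inf_KI^K(x)$. This proves \eqref{finite}. We also see that $I(x)\le I^K(x)<\infty$ for $x>x_0$ and large $K$.

\emph{Step 3: proof of (a).} If $\rho\le1$, then $Y<\infty$ and $I^\infty=I$, so (a) follows. Let $\rho>1$. Since $F(\log q)=F(0)=0$, strict concavity gives $F'(\log q)>0$, and hence $x_*<\infty$. The function $\Lambda^\infty$ agrees with $\Lambda$ on $(-\infty,0)$ and has left derivative $x_*$ at $0$. Therefore $I^\infty=I$ on $(x_0,x_*]$, which proves (a) there, and $I=-H(\log q)$ on $[x_*,\infty)$.

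Suppose $x>x_*$. Apply Lemma~\ref{lem:burst} with $y=x-x_*$, letting $\eta\to0$ slowly with $n$. The interval in that lemma contains $O(n)$ integers. So there are $j_n\le n$ and integers $y_n\sim n(x-x_*)$ with $\PP(Y_{j_n}=y_n)\ge e^{-o(n)}$. Now apply \eqref{finite} to $J_n=\{1,\ldots,n\}\setminus\{j_n\}$ and the target $m_n-y_n$. By \eqref{sum},
\[
\liminf_nn^{-1}\log\PP(S_n=m_n)\ge-I(x_*)=-I(x).
\]

\emph{Step 4: proof of (b) and (c).} The function $I$ is infinite to the left of $x_0$. It is convex and lower semicontinuous on $\R$, so $I(x_0)=I(x_0+)$. Thus (a) gives the lower bound for neighbourhoods of every real point. If $\rho>1$, then $I\ge-H(\log q)>0$ on $\R$. By \eqref{halflines}, $S_n/n\to\infty$ in probability, which gives the lower bound at $\infty$.

Let $A$ be nonempty and closed. If $\mu<\infty$, then either $A$ contains $\mu$, where $I$ vanishes, or $A$ is covered by at most two half-lines as in \eqref{halflines} with endpoints in $A$. If $\mu=\infty$ and $A$ is bounded above, one such half-line suffices.

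It remains to treat $\mu=\sup A=\infty$, where we show that $\inf_AI=0$. If $\rho>1$, this holds because $\infty\in A$. If $\rho\le1$ and $\eta>0$, then $I(x)\le-\Lambda(-\eta)$ for $x\ge\Lambda'(-\eta)$, since the supremum in \eqref{legendre} can be taken over $[-\eta,0]$. As $\Lambda(0-)=0$, we get $I(x)\to0$ as $x\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HawkesLDP}]
Here $H(u)=\alpha_0(e^u-1)$ and $L(u)=\rho(e^u-1)$. Hence $\chi(u)=\alpha_0e^u/(1-\rho e^u)$ and $e^{u(x)}=x/(\alpha_0+\rho x)$. The formulas follow by substitution.
\end{proof}

\subsection{Proof of exact large deviations}\label{sec:exactproof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $\theta_n\to\theta\in\Theta$, define independent variables $Z_{n,j}$, $j\le n$, by
\[
\PP(Z_{n,j}=y)=e^{\theta_ny-H(f_j(\theta_n))}\PP(Y_j=y).
\]
On $\Theta$, the convex functions $H\circ f_j$ lie between $0$ and $\Lambda$ and converge locally uniformly to $\Lambda$. So for large $n$ the $Z_{n,j}$ have a uniformly bounded exponential moment. As $j\to\infty$ with $n\ge j$, their laws converge to $e^{\theta y-\Lambda(\theta)}\PP(Y=y)$, which has variance $\Lambda''(\theta)$. In particular,
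\begin{equation}\label{variance}
\Lambda_n''(\theta_n)/n\to\Lambda''(\theta).
\end{equation}

Let $x_n\to x\in(x_0,x_*)$. Since $\Lambda_n'/n\to\Lambda'$ on $\Theta$, \eqref{derivatives} shows that for large $n$ the equation $\Lambda_n'(\theta_n)=nx_n$ has a unique solution, and $\theta_n\to F(u(x))$. This solution attains the supremum defining $D_n(x_n)$. It follows that $D_n'(x_n)=n(\theta_n-F(u(x_n)))=o(n)$. The mean value theorem gives the last assertion of the theorem.

By compactness, it suffices to prove \eqref{exact} and \eqref{tail} when $x_n=m_n/n$ converges. For $r\in\Z$,
\[
\PP(S_n=m_n+rd)=e^{-nI(x_n)-D_n(x_n)}\,e^{-\theta_nrd}\,\PP\Big(\sum_{j\le n}Z_{n,j}=m_n+rd\Big).
\]
Lemma~\ref{lem:LLT} with $r=0$ gives \eqref{exact}. The number $F(u(x))$ has the sign of $u(x)$. We sum over $r\ge0$ if it is positive, and over $r\le0$ if it is negative. The same lemma and dominated convergence give \eqref{tail}.
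\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
\emph{Step 1: localization.} Fix $\bar u\in(u,u_*)$ with the sign of $u$; in case (c), take the given one. Choose a compact interval $V$ around $u$ with $0\notin V$ and $2\max V<u+\bar u$. Choose a compact interval $W$ whose interior contains $V\cup F(V)$, with $W\subset(-\infty,0)$ if $u<0$ and $W\subset(0,\bar u)$ if $u>0$. The functions $F$ and $H$ are smooth near $W$.

For $v\in V$ write
\[
f_j^v=f_j(F(v)),\qquad\delta_j(v)=|v-f_j^v|,\qquad\Delta_n(v)=\sum_{j=1}^n[H(v)-H(f_j^v)].
\]
By \eqref{legendre}, $f_j^v$ moves monotonically from $F(v)$ to $v$, so it stays in $W$. By Dini's theorem, $\delta_j\downarrow0$ uniformly on $V$. The preceding proof shows that, for large $n$,
\begin{equation}\label{variational}
D_n(x)=\max_{v\in V}\{\Delta_n(v)-nB(v)\},\qquad B(v)=I(x)-xF(v)+H(v),
\end{equation}
and that the maximizers tend to $u$. We have $B(u)=B'(u)=0$ and $B''>0$, so $B(v)\ge c(v-u)^2$ on $V$.

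\emph{Step 2: bounds on the kernel.} Put
\[
w_k=|L_k(\bar u)|,\qquad\bar w_j=\sum_{k\ge j}w_k,\qquad\bar R_n=\sum_{j\le n}\bar w_j=\sum_k\min(k,n)w_k=o(n).
\]
For integers $y\ge0$, $s\in W$ and $v\in V$, our choices give
\[
|e^{sy}-1|+ye^{sy}\le C|e^{\bar uy}-1|,\qquad y^2e^{2vy}\le C|e^{uy}-1|\,|e^{\bar uy}-1|.
\]
Since $|L_k|\le|L|$, the numbers $\E[e^{s\xi_k}]$ are bounded away from $0$ and $\infty$, uniformly in $k$ and $s\in W\cup\{\bar u\}$. So $|L_k(s)|$ is comparable to $\E|e^{s\xi_k}-1|$, and $L_k'(s)$ is comparable to $\E[\xi_ke^{s\xi_k}]$. Taking expectations, and using the Cauchy--Schwarz inequality for the second bound, we obtain
\begin{equation}\label{kernel}
\sup_W(|L_k|+L_k')\le Cw_k,\qquad\sup_VL_k'\le C\sqrt{|L_k(u)|\,w_k}.
\end{equation}
A second use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{Rcont}
|R_n(v)-R_n(u)|\le C|v-u|\sqrt{|R_n(u)|\bar R_n}\le C\sqrt{\bar R_n/n}\,\big(|R_n(u)|+n(v-u)^2\big).
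\end{equation}

\emph{Step 3: an identity.} By \eqref{recursion},
\[
v-f_j^v=\sum_{k\ge j}L_k(v)+\sum_{k<j}[L_k(v)-L_k(f^v_{j-k})].
\]
Sum over $j\le n$ and subtract $\sum_{j\le n}[L(v)-L(f_j^v)]$ from both sides. This gives
\begin{equation}\label{Fsum}
\sum_{j=1}^n[F(v)-F(f_j^v)]=R_n(v)-E_n(v),\qquad E_n(v)=\sum_{j=1}^n\sum_{k>n-j}[L_k(v)-L_k(f_j^v)].
\end{equation}
Consequently
\begin{equation}\label{identity}
\Delta_n(v)=\chi(v)\big(R_n(v)-E_n(v)\big)+\sum_{j=1}^nQ_j(v),
\end{equation}
where $Q_j(v)=H(v)-H(f_j^v)-\chi(v)[F(v)-F(f_j^v)]$. Each $Q_j$ is continuous. Since $H'(v)=\chi(v)F'(v)$, Taylor's formula gives $|Q_j(v)|\le C\delta_j(v)^2$.

As $j$ grows, $\delta_j(v)$ decreases and $\bar w_{n-j+1}$ increases. By \eqref{kernel} and Chebyshev's sum inequality,
\begin{equation}\label{En}
|E_n(v)|\le C\sum_{j=1}^n\delta_j(v)\bar w_{n-j+1}\le C\frac{\bar R_n}{n}\sum_{j=1}^n\delta_j(v).
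\end{equation}
The differences $v-f_j^v$ have a common sign, so \eqref{Fsum} also yields
\[
F'(v)\sum_{j\le n}\delta_j(v)\le|R_n(v)|+|E_n(v)|+C\sum_{j\le n}\delta_j(v)^2.
\]
Here $\min_VF'>0$, $\bar R_n=o(n)$ and $\sup_V\delta_j\to0$. So the last two terms can be absorbed into the left side, up to a constant. Thus
\begin{equation}\label{deltasum}
\sum_{j\le n}\delta_j(v)\le C(1+|R_n(v)|),\qquad v\in V,\ n\ge1.
\end{equation}

\emph{Step 4: proof of (a) and (b).} Let $v_n\to u$ be any sequence in $V$, and put
\[
\omega_n=1+|R_n(u)|+n(v_n-u)^2,\qquad A_n=xR_n(u)+\sum_{j\le n}Q_j(u).
\]
By \eqref{Rcont}, $R_n(v_n)=R_n(u)+o(\omega_n)$. By \eqref{En} and \eqref{deltasum}, $E_n(v_n)=o(\omega_n)$. For fixed $J$, we have $\sum_{j\le J}|Q_j(v_n)-Q_j(u)|\to0$, while \eqref{deltasum} gives
\begin{equation}\label{Qtail}
\sum_{J<j\le n}\big(|Q_j(v_n)|+|Q_j(u)|\big)\le C\omega_n\sup_V\delta_J.
\end{equation}
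Letting $n\to\infty$ and then $J\to\infty$, we deduce from \eqref{identity} that
\begin{equation}\label{local}
\Delta_n(v_n)=A_n+o(\omega_n).
\end{equation}

We use \eqref{local} twice in \eqref{variational}. The choice $v_n=u$ gives a lower bound for $D_n(x)$. The maximizers give an upper bound, because $nB(v_n)$ absorbs the error $o(n(v_n-u)^2)$. Hence
\begin{equation}\label{DA}
D_n(x)=A_n+o(1+|R_n(u)|)=\Delta_n(u)+o(1+|R_n(u)|).
\end{equation}
In case (a), $R_n(u)$ is bounded. Then $\sum_j\delta_j(u)<\infty$ by \eqref{deltasum}, and $\Delta_n(u)$ converges to the stated limit. In case (b), $|R_n(u)|\to\infty$, and \eqref{Qtail} with $v_n=u$ gives $A_n\sim xR_n(u)$.

\emph{Step 5: proof of (c).} Now $\bar w\in\ell^2$. Apply Lemma~\ref{lem:compare} with $g_j(v)=v$, for which $\tau_j\le C\bar w_j$. It shows that $(\sup_V\delta_j)\in\ell^2$, so $\sum_jQ_j$ converges absolutely and uniformly on $V$. The partial sums of an $\ell^2$ sequence are $o(\sqrt n)$. Hence $\bar R_n=o(\sqrt n)$, and $E_n\to0$ uniformly by \eqref{En}. By \eqref{kernel},
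\[
|\chi(v_n)R_n(v_n)-xR_n(u)|\le C|v_n-u|\bar R_n=o\big(1+n(v_n-u)^2\big).
\]
So \eqref{local} holds with $1+n(v_n-u)^2$ in place of $\omega_n$. The argument for \eqref{DA} gives $D_n(x)=A_n+o(1)$. This is (c), since $Q_j(u)=xF(f_j(\theta))-H(f_j(\theta))-I(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BR}]
By Theorem~\ref{thm:exact}, the sequence is asymptotic to $d\,e^{-D_n(x)}/(\sigma(x)\sqrt{2\pi})$. Apply Theorem~\ref{thm:memory}(a) and (b).
\end{proof}

\subsection{Proof of the power-law expansion}\label{sec:powerproof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We keep $V$ and $W$ from Section~\ref{sec:exactproof}. Let $N=\lfloor1/\beta\rfloor$, so that $(N+1)\beta>1$. With $\Gamma$ the gamma function and $1/\Gamma(0)=0$, put
\begin{equation}\label{gamma}
\gamma_i=\frac{\Gamma(1-\beta)\,\Gamma(1-i\beta)}{\beta\,\Gamma(1-(i+1)\beta)}\quad(0\le i<N),\qquad\gamma_N=0.
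\end{equation}

\emph{Step 1: a formal solution.} We look for a polynomial $\phi_v(z)=v+\sum_{i=1}^N\phi_i(v)z^i$ such that
\begin{equation}\label{formal}
F(\phi_v(z))+\sum_{i=0}^{N-1}\gamma_i\lambda_i(v)z^{i+1}=F(v)+O(z^{N+1}),
\end{equation}
where $\lambda_i(v)$ is the $i$th Taylor coefficient of $\lambda(\phi_v(z))$ at $z=0$. For $1\le i\le N$, the coefficient of $z^i$ on the left is $F'(v)\phi_i$ plus a smooth function of $v,\phi_1,\ldots,\phi_{i-1}$. Since $F'(v)>0$, this determines the $\phi_i$ successively as smooth functions of $v$. The error in \eqref{formal} is uniform on $V$.

Let $h_i(v)$ be the $i$th Taylor coefficient of $H(\phi_v(z))$. Then $h_0=H$. Since $\gamma_0=1/\beta$, we also have $h_1=-\chi\lambda/\beta$.

\emph{Step 2: comparison with $f_j^v$.} Set $g_j(v)=\phi_v(j^{-\beta})$ for $j>J$ and $g_j(v)=v$ for $1\le j\le J$, with $J$ so large that all these numbers lie in $W$. With the operator $\mathcal A$ of Lemma~\ref{lem:fractional},
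\begin{equation}\label{residual}
\begin{aligned}
F(v)+\sum_{k<j}L_k(g_{j-k})-g_j={}&F(v)-F(g_j)-(\mathcal A\lambda(g))_j\\
&-\sum_{k\ge1}\big[e_k(g_j)-e_k(g_{j-k})\mathbf 1_{k<j}\big].
\end{aligned}
\end{equation}
Call a sequence of functions on $V$ \emph{negligible} if its supremum norms are summable in $j$. The operator $\mathcal A$ preserves this property. Since $\sum_j\sup_V|g_{j+1}-g_j|<\infty$,
\[
\sum_{j\ge1}\sup_V\big|e_k(g_j)-e_k(g_{j-k})\mathbf 1_{k<j}\big|\le k\sup_W|e_k|+Ck\sup_W|e_k'|.
\]
By Assumption~\ref{ass:power}, the last sum in \eqref{residual} is negligible.

By Taylor's formula, $\lambda(g_j)-\sum_{i\le N}\lambda_ij^{-i\beta}$ is negligible. Lemma~\ref{lem:fractional} then shows that
\[
(\mathcal A\lambda(g))_j-\sum_{i<N}\gamma_i\lambda_ij^{-(i+1)\beta}
\]
is negligible. By \eqref{formal}, the whole of \eqref{residual} is negligible. Lemma~\ref{lem:compare} with $p=1$ now shows that $f_j^v-g_j(v)$ is negligible, and therefore so is $H(f_j^v)-\sum_{i\le N}h_i(v)j^{-i\beta}$.

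Let $h_*=h_N$ if $N\beta=1$, and $h_*=0$ otherwise. The sequences $\sum_{j\le n}j^{-s}-n^{1-s}/(1-s)$, for $0\le s<1$, and $\sum_{j\le n}j^{-1}-\log n$ converge. Summing over $j\le n$, we obtain
\begin{equation}\label{cumulant}
\Lambda_n(F(v))=\sum_{0\le i<1/\beta}\frac{h_i(v)}{1-i\beta}\,n^{1-i\beta}+h_*(v)\log n+\psi(v)+o(1)
\end{equation}
uniformly on $V$, where $\psi$ is continuous.

\emph{Step 3: the Legendre transform.} Define
\[
G(v,z)=xF(v)-\sum_{0\le i<1/\beta}\frac{h_i(v)}{1-i\beta}z^i,\qquad M(z)=\max_{v\in V}G(v,z).
\]
We have $\partial_vG(u,0)=0$, and $\partial_v^2G\le-c$ on $V$ for small $|z|$. By the implicit function theorem, the maximizer $v(z)$ is smooth near $0$, with $v(0)=u$. Hence $M$ is smooth near $0$, $M(0)=I(x)$, and $G(v,z)\le M(z)-c(v-v(z))^2$. We set
\begin{equation}\label{coefficients}
I_i(x)=M^{(i)}(0)/i!,\qquad\kappa(x)=h_*(u).
\end{equation}

Take $z=n^{-\beta}$. By \eqref{variational} and \eqref{cumulant},
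\[
nI(x)+D_n(x)=\max_{v\in V}\{nG(v,z)-h_*(v)\log n-\psi(v)+o(1)\},
\]
and the maximizers $v_n$ tend to $u$. Moreover,
\[
nG(v_n,z)-h_*(v_n)\log n\le nM(z)-h_*(v(z))\log n+\sup_{t\ge0}\{Ct\log n-cnt^2\},
\]
where the last supremum is $O((\log n)^2/n)$. The choice $v=v(z)$ gives a matching lower bound. Since $v(z)=u+O(n^{-\beta})$, we conclude that
\[
nI(x)+D_n(x)=nM(n^{-\beta})-\kappa(x)\log n-\psi(u)+o(1).
\]
Expanding $M$ to order $N$ leaves an error $O(n^{1-(N+1)\beta})=o(1)$. If $N\beta=1$, the term of order $N$ is a constant. This proves \eqref{power}.

Finally, $M'(0)=-h_1(u)/(1-\beta)$, which gives $I_1$. If $\beta=1/2$, then $\gamma_0=2$ and $\gamma_1=0$. So \eqref{formal} gives $H(\phi_u(z))=\Lambda(F(u)-2\lambda(u)z)+O(z^3)$, and \eqref{derivatives} yields $h_2(u)=2\lambda(u)^2\sigma^2(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Hawkes}]
We have $L_k(u)=\alpha_k(e^u-1)$, $x(e^u-1)=a(x)$ and $\sigma^2(x)=x(\alpha_0+\rho x)^2/\alpha_0^2$. The first assertion is Theorem~\ref{thm:memory}(a) and (b). For $\alpha_k=ck^{-2}$, use Theorem~\ref{thm:memory}(c) and the convergence of $\sum_k\min(k,n)k^{-2}-\log n$. For $\alpha_k=ck^{-3/2}$, use Theorem~\ref{thm:power} with $\lambda(u)=c(e^u-1)$. In both cases Theorem~\ref{thm:exact} completes the proof.
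\end{proof}

\subsection{Proof of moderate deviations}

\begin{proof}[Proof of Theorem~\ref{thm:MDP}]
Here $u_*>0$, so $0\in\Theta$. By Taylor's formula and \eqref{variance}, for every $t\in\R$,
\[
\frac{n}{c_n^2}\Big(\Lambda_n(tc_n/n)-\frac{tc_n}{n}\E[S_n]\Big)\to\frac{t^2\sigma^2(\mu)}2.
\]
The limit is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98} therefore gives the LDP with its Legendre transform as rate function, which is the first assertion.

Put $t_j=\E[T]-\E[T_j]\ge0$. Conditioning on the children of the ancestor gives
\[
t_j=\E[T]\sum_{k\ge j}\E[\xi_k]+\sum_{k<j}\E[\xi_k]\,t_{j-k}.
\]
Hence $b_n\E[T]\le\sum_{j\le n}t_j\le b_n\E[T]/(1-\rho)$. Multiplying by $\E[\varepsilon]$, we get
\[
\mu b_n\le n\mu-\E[S_n]\le\frac{\mu b_n}{1-\rho}.
\]
If $b_n=o(c_n)$, the two normalized sums differ by a deterministic sequence tending to zero, so they satisfy the same LDP. Conversely, if both satisfy it, both tend to zero in probability. Their difference then tends to zero, which forces $b_n=o(c_n)$.
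\end{proof}

\subsection{Technical Lemmas}

The first lemma is a standard lattice local limit theorem for arrays.

\begin{lemma}\label{lem:LLT}
Let $J_n\subset\{1,\ldots,n\}$ with $|J_n|\ge n-1$. For each $n$, let $Z_{n,j}$, $j\in J_n$, be independent variables in $x_0+d\Z$, with $\sup_{n,j}\E|Z_{n,j}|^3<\infty$. Suppose that $Z_{n,j}\to Z$ in law as $j\to\infty$ with $n\ge j$, and that the differences of the values of $Z$ have greatest common divisor $d$. Suppose also that $m_n=\sum_j\E[Z_{n,j}]$ lies in $|J_n|x_0+d\Z$. Then
\[
\sqrt n\,\PP\Big(\sum_{j\in J_n}Z_{n,j}=m_n+rd\Big)
\]
is bounded in $n$ and $r\in\Z$, and tends to $d/\sqrt{2\pi\Var[Z]}$ for each fixed $r$.
\end{lemma}

\begin{proof}
Let $\varphi_{n,j}$ be the characteristic function of $Z_{n,j}-\E[Z_{n,j}]$. Choose a finite set $U$ of values of $Z$ whose differences have greatest common divisor $d$. For large $j$ and $|t|\le\pi/d$,
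\[
1-|\varphi_{n,j}(t)|^2\ge\sum_{y,y'\in U}\PP(Z_{n,j}=y)\PP(Z_{n,j}=y')\big(1-\cos(t(y-y'))\big)\ge ct^2.
\]
By Fourier inversion, the quantity in the lemma equals
\[
\frac d{2\pi}\int_{|t|\le\pi\sqrt n/d}e^{-\mathrm itrd/\sqrt n}\prod_{j\in J_n}\varphi_{n,j}(t/\sqrt n)\,\mathrm dt.
\]
For large $n$ the integrand is bounded by $e^{-ct^2/4}$. The third moments are bounded and $\Var[Z_{n,j}]\to\Var[Z]$. So for fixed $r$ the integrand tends to $e^{-t^2\Var[Z]/2}$. Dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:burst}
Let $1<\rho\le\infty$ and $y,\eta>0$. For all large $n$ there is $j\le n$ such that
\[
\PP(|Y_j-ny|\le\eta n)\ge e^{-\eta n}.
\]
\end{lemma}

\begin{proof}
Since $\PP(2\le\xi<\infty)>0$, the vector $(\xi_k)$ equals some fixed pattern with $r\ge2$ children with positive probability. Select two of these children, born at ages $k$ and $k'$, which may be equal. Suppose an individual and its two selected children all have this pattern. Then it has two distinct grandchildren born when it has age $k+k'$, one through each selected child. We call them its \emph{heirs}.

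We say that the individual \emph{doubles} if this happens and all its children and grandchildren, other than the selected children and the heirs, are childless. This event has a fixed positive probability. It creates $3r$ individuals and puts no condition on the offspring of the heirs.

Fix $A>0$. Since $\E[T_t]\uparrow\infty$, we can choose $t$ and $K$ such that
\[
\PP(T_t\le K)\ge\tfrac12,\qquad a:=\E[T_t\mid T_t\le K]\ge A.
\]
Let $M=\lfloor ny/a\rfloor$, $s=\lceil\log_2M\rceil$ and $j=s(k+k')+t=O(\log n)$. We impose the following on the families that make up $Y_j$.
\begin{itemize}
\item The number of ancestors is a fixed positive value of $\varepsilon$, and all but the first are childless.
\item The first ancestor doubles, its heirs double, and so on for $s$ rounds. This takes fewer than $2M$ doublings and gives $2^s$ heirs born at time $s(k+k')$.
\item All but the first $M$ of these last heirs are childless.
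\end{itemize}
For large $n$ these requirements have probability at least $e^{-CM}$, with $C$ independent of $A$. Given them, $Y_j$ differs by at most $CM$ from a sum of $M$ independent copies of $T_t$.

All these copies are at most $K$ with probability at least $2^{-M}$. Given this, the law of large numbers shows that their sum is within $M$ of $Ma$ with probability tending to one. Thus $\PP(|Y_j-ny|\le CM)\ge e^{-CM}$ for large $n$, still with $C$ independent of $A$. Since $M\le ny/A$, it suffices to take $A\ge Cy/\eta$.
\end{proof}

The next lemma is a renewal inequality of the kind used in \cite{GZ21,WH23}, applied here to a general approximate solution.

\begin{lemma}\label{lem:compare}
In the setting of Steps 1 and 2 of the proof of Theorem~\ref{thm:memory}, let $g_j:V\to W$ satisfy $g_j(v)\to v$ uniformly. Put
\[
\tau_j=\sup_{v\in V}\Big|F(v)+\sum_{k<j}L_k(g_{j-k}(v))-g_j(v)\Big|,\qquad y_j=\sup_{v\in V}|f_j^v-g_j(v)|.
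\]
If $\tau\in\ell^p$ with $p\in\{1,2\}$, then $y\in\ell^p$.
\end{lemma}

\begin{proof}
Choose $J$ such that $f_i^v\le\bar u$ and $g_i(v)\le\bar u$ for all $i>J$ and $v\in V$. Since $L_k'$ is nonnegative and nondecreasing, $|L_k(f_i^v)-L_k(g_i(v))|\le L_k'(\bar u)y_i$ for these $i$. For $i\le J$ the same difference is at most $Cw_k$, by \eqref{kernel}. So \eqref{recursion} gives
\[
y_j\le\tau_j+C\sum_{i\le J,\ i<j}w_{j-i}+\sum_{k<j}L_k'(\bar u)y_{j-k}.
\]
We have $\sum_kL_k'(\bar u)=L'(\bar u)<1$. Young's convolution inequality on $\{1,\ldots,n\}$ yields
\[
(1-L'(\bar u))\Big(\sum_{j\le n}y_j^p\Big)^{1/p}\le\|\tau\|_p+CJ\|w\|_1.
\]
Let $n\to\infty$.
\end{proof}

The last lemma rests on the classical fractional difference with symbol $(1-t)^\beta$.

\begin{lemma}\label{lem:fractional}
Let $0<\beta<1$ and $N=\lfloor1/\beta\rfloor$. For a bounded sequence $(y_j)_{j\ge1}$, extended by $0$ to $j\le0$, put
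\[
(\mathcal Ay)_j=\sum_{k\ge1}k^{-1-\beta}(y_j-y_{j-k}).
\]
If $y_j=j^{-i\beta}$ with $0\le i\le N$, then $(\mathcal Ay)_j-\gamma_ij^{-(i+1)\beta}$ is absolutely summable, where $\gamma_i$ is given by \eqref{gamma}.
\end{lemma}

\begin{proof}
If $i=N$, then $y_j$ decreases to $0$, so $\sum_j|y_j-y_{j-k}|=2\sum_{j\le k}y_j$. Hence
\[
\|\mathcal Ay\|_1\le2\sum_jj^{-N\beta}\sum_{k\ge j}k^{-1-\beta}\le C\sum_jj^{-(N+1)\beta}<\infty.
\]

Now let $i<N$, and write $\equiv$ for equality up to an $\ell^1$ sequence. For $0\le s\le1$, define $\nu_j(s)$ and $p_k$ by
\[
\sum_{j\ge1}\nu_j(s)t^{j-1}=(1-t)^{s-1},\qquad\sum_{k\ge1}p_kt^k=1-(1-t)^\beta.
\]
Then $\nu_j(0)=1$ and $\nu_j(1)=\mathbf 1_{j=1}$. For $0<s<1$, Stirling's formula gives
\[
\nu_j(s)=\frac{\Gamma(j-s)}{\Gamma(1-s)\Gamma(j)}=\frac{j^{-s}}{\Gamma(1-s)}+O(j^{-1-s}).
\]
So $\nu_j(s)\equiv j^{-s}/\Gamma(1-s)$ for all $s\in[0,1]$. In the same way,
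\[
k^{-1-\beta}=\frac{\Gamma(1-\beta)}\beta\,p_k+O(k^{-2-\beta}).
\]
Take $s=i\beta$, so that $s+\beta\le1$. Multiplying generating functions and using $\sum_kp_k=1$, we get
\[
\sum_kp_k\big(\nu_j(s)-\nu_{j-k}(s)\big)=\nu_j(s+\beta).
\]
The sequence $\nu(s)$ has bounded variation, so $\sum_j|\nu_j(s)-\nu_{j-k}(s)|\le Ck$. The error $O(k^{-2-\beta})$ therefore contributes an $\ell^1$ sequence to $\mathcal A\nu(s)$. Since $\mathcal A$ maps $\ell^1$ into itself,
\[
(\mathcal Ay)_j\equiv\Gamma(1-s)(\mathcal A\nu(s))_j\equiv\frac{\Gamma(1-s)\Gamma(1-\beta)}{\beta}\,\nu_j(s+\beta)\equiv\gamma_ij^{-(i+1)\beta}.\qedhere
\]
\end{proof}

\end{document}
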